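# Non-Uniform Language Generation with Inherited Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

In language generation with *replay* (Racca, Valko, and Sanyal, 2026), an adversary may feed an algorithm's outputs back to it as examples. Anonymous (2026) characterized non-uniform generation in this model, using algorithms that save a clean sample before their first mistake. A successor trained on their outputs has no such sample. We ask how many generations of retraining a collection of languages can survive.

We characterize survival for any finite number of generations, and forever, for arbitrary collections. The hierarchy is strict. Already for countable collections of VC dimension at most 3, the optimal sample threshold can follow any nondecreasing sequence starting at 1, including one that becomes infinite at a prescribed generation. Survival for two generations is complete analytic, so the simple criterion known for one generation has no counterpart.

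The Littlestone dimension changes this picture. If a collection has Littlestone dimension $\ell$ and tolerates one noisy example under replay, then it survives forever. Moreover, all runs of all generations together output at most $\ell+1$ distinct strings outside the target. This phenomenon characterizes finite Littlestone dimension, in a sense that we make precise.

## 1 Introduction

Generative models are increasingly trained on text written by earlier models, and repeating this process can lead to *model collapse* (Shumailov et al., 2024). We study how long correct generation can continue along such a sequence of models. We work in the framework of Kleinberg & Mullainathan (2024), where an algorithm sees examples from an unknown member $L$ of a known collection $\mathcal C$ and must eventually produce unseen strings of $L$. Generation is *non-uniform* if success is guaranteed after $d(L)$ distinct examples, whichever examples these are. This is possible for all countable collections (Li, Raman, and Tewari, 2025; Charikar & Pabbaraju, 2025).

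To model collapse, Racca, Valko, and Sanyal (2026) let the adversary *replay* the algorithm's outputs, including invalid ones. Anonymous (2026) determined which collections, and which thresholds $d$, remain feasible. The algorithms in that work repeat their first input until they have enough data, and then save that data permanently. The saved sample is clean because the algorithm has not yet had a chance to contaminate it.

Only the first model enjoys this protection. The next model starts a new run, and its very first examples may be mistakes made by its predecessor. We call this *inherited replay*. A collection *survives $k$ generations* if $k$ successive algorithms can all generate non-uniformly when each may be shown the outputs of those before it. The algorithms may be designed together, so an early one can try to choose mistakes that will be harmless later. The case $k=1$ is the existing replay model.

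### 1.1 Our Results

**Characterizing survival.** The condition of Anonymous (2026) adds a finite set $E_H$ to each language $H$. It intersects the enlarged languages, but tests consistency against the original ones. Survival forever corresponds to using the enlarged languages for both purposes.

**Informal theorem (Theorem 3.2).** *A collection survives forever if and only if there are finite sets $E_H$ such that, for each $L$, all sufficiently large finite $S\subseteq L\cup E_L$ satisfy*
$$\Big|\bigcap_{H:\,S\subseteq H\cup E_H}(H\cup E_H)\Big|=\infty .$$
*Survival for $k$ generations corresponds to a chain of $k$ enlargements.*

**Preventing collapse.** Our main positive result shows when the algorithms can keep their mistakes harmless indefinitely. It covers uncountable collections.

**Informal theorem (Theorem 4.1).** *Suppose $\mathcal C$ has Littlestone dimension $\ell<\infty$ and can be generated under replay when one arbitrary noisy string is also allowed. Then $\mathcal C$ survives forever. For each target, at most $\ell+1$ distinct invalid strings are ever output, over all possible runs of all generations.*

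The noise assumption cannot be removed (Proposition 4.7). The Littlestone assumption is the weakest possible among conditions on finite membership patterns that are unaffected by duplicating strings or adding complements (Theorem 4.6).

Our method also strengthens the known result for one generation. Every achievable choice of thresholds can be achieved with at most $\ell$ distinct invalid outputs per target, and this bound is tight (Corollary 4.5).

**Countable collections.** Without the Littlestone assumption, collapse can follow an arbitrary schedule.

**Informal theorem (Theorem 5.1).** *Let $g:\mathbb N\to\mathbb N\cup\{\infty\}$ be nondecreasing with $g(1)=1$. Some countable collection of VC dimension at most 3 has a target whose optimal threshold for $k$ generations is exactly $g(k)$, for every $k$.*

Thus a collection can need only one example of a target for $k$ generations, and yet be impossible to generate for $k+1$. We also show that survival for two or more generations is not a Borel property of countable collections (Theorem 5.3).

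**Accumulating data.** Appendix A shows that these failures depend on data being discarded. If each training set contains the previous one, every guarantee for one generation extends to all generations.

### 1.2 Other Related Work

Theorem 3.2 extends Theorem 3.2 of Anonymous (2026). Its proof reuses their ideas of saving a sample and discarding initial parts of output sequences. Our lower bounds iterate the replay loop of Racca, Valko, and Sanyal (2026). Noisy examples were introduced by Raman & Raman (2025), and Lemma 4.4 adapts an argument of Li & Zhang (2026).

Kleinberg, Peale, and Reingold (2026) generate from a finite collection with at most $\log_2|\mathcal C|$ mistakes. Li, Raman, and Tewari (2026) obtain no-regret generation from finite Littlestone dimension. Those results count mistaken rounds in a single run, and different runs may produce different invalid strings. Our argument bounds the set of invalid strings over all runs at once. It uses the dimension-reduction principle of Littlestone (1988).

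## 2 Preliminaries

We first define inherited replay, and then state the earlier results that we use.

The universe is $U=\{u_1,u_2,\dots\}$, and $\mathbb N=\{1,2,\dots\}$. A collection $\mathcal C$ is a nonempty family of infinite subsets of $U$, called languages. An algorithm is an arbitrary function from finite input sequences to $U$. On inputs $x_1,x_2,\dots$, we write $o_t$ for its output in round $t$, and put $S_t=\{x_1,\dots,x_t\}$ and $q_t=|S_t|$. A *profile* is a function $d:\mathcal C\to\mathbb N$.

**Inherited replay.** A *lineage* is a sequence $G_1,G_2,\dots$ of algorithms, of length $k\in\mathbb N\cup\{\infty\}$. For a target $L$, we define *pools* of available strings, starting from $P_0(L)=L$. A *run of generation $j$* is an input sequence for $G_j$ satisfying
$$x_t\in P_{j-1}(L)\cup\{o_1,\dots,o_{t-1}\}\qquad\text{for all }t.$$
The pool $P_j(L)$ consists of $P_{j-1}(L)$ and all outputs of all such runs. The algorithm $G_j$ may depend on $j$ and on the other algorithms, but it sees only its own inputs.

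**Definition 2.1 (Survival).** A lineage *achieves* $d$ if, for every target $L$ and every run of every generation,
$$q_t\ge d(L)\quad\Longrightarrow\quad o_t\in L\setminus S_t.$$
The collection *survives $k$ generations* if a lineage of length $k$ achieves some profile. For $k=\infty$, we say that it *survives forever*.

At *noise level* $b$, each run may also use its own set of at most $b$ arbitrary strings as inputs. Pools are again formed from the outputs. The noise level is $0$ unless stated otherwise. The phrases *achievable under replay* and *generatable under replay* refer to $k=1$, where these definitions agree with those of Anonymous (2026).

**Results for one generation.** Fix a profile $d$ and an integer $c\ge0$. Call a finite set $S$ *$c$-ready* if some $L\in\mathcal C$ has $|S\setminus L|\le c$ and $d(L)\le|S|$. Define
$$I_{c,m}(S):=\bigcap\{H\in\mathcal C: |S\setminus H|\le c,\ d(H)\le m\}.$$
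Empty intersections equal $U$, and empty suprema equal $0$.

**Fact 2.2** (Anonymous, 2026, Theorem C.1)**.** *The profile $d$ is achievable under replay at noise level $c$ if and only if $I_{c,m}(S)$ is infinite for every $c$-ready $S$ and every $m$.*

Let $\kappa_c(L)$ be the supremum of $|S|$ over finite sets $S$ with the following property: some finite subfamily containing $L$ has finite intersection, and each of its members omits at most $c$ strings of $S$.

**Fact 2.3** (Anonymous, 2026, Corollary C.2 and Theorem C.3)**.** *A countable collection is generatable under replay at noise level $c$ if and only if every $\kappa_c(L)$ is finite. The least achievable threshold for $L$ is then $\kappa_c(L)+1$. For $c\ge1$, we have $\kappa_c(L)\le c\,\kappa_1(L)$.*

In particular, a countable collection survives one generation if every finite subfamily has empty or infinite intersection. Our examples will often have a stronger property:

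> (∗) Every finite subfamily with finite intersection contains two disjoint languages.

This gives $\kappa_c(L)\le2c$. A countable collection satisfying (∗) is therefore generatable under replay at every noise level.

**The replay loop.** The following lemma is the argument of Racca, Valko, and Sanyal (2026), applied to pools.

**Lemma 2.4.** *Suppose a lineage containing $G_j$ achieves $d$. Let $S$ be finite, with $S\subseteq P_{j-1}(L)$ and $|S|\ge d(L)$ for some $L$. There are distinct strings $p(1),p(2),\dots$ outside $S$ such that every $H\in\mathcal C$ with $S\subseteq P_{j-1}(H)$ satisfies*
$$p(r)\in P_j(H)\ \text{ for all }r,\qquad p(r)\in H\ \text{ for all }r\ge d(H).$$
*In particular, any finitely many such languages have infinite intersection.*

*Proof.* Give $G_j$ the strings of $S$, and from then on return its latest output. Let $p(1),p(2),\dots$ be the outputs from round $|S|$ onward. The guarantee for $L$ makes each of them unseen, so they are distinct and lie outside $S$. This input sequence is also a run for every $H$ with $S\subseteq P_{j-1}(H)$. When $p(r)$ is produced, there have been $|S|+r-1\ge r$ distinct inputs. ∎

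We call this sequence the *echo* of $S$ in generation $j$.

## 3 Characterizing Survival

This section determines when a collection survives a given number of generations. We begin with a collection of half-lines for which a second generation is already impossible.

**Example 3.1.** Let $U$ consist of disjoint infinite *cells* $Z_1,Z_2,\dots$ and further strings $s_1,s_2,\dots$, called *seeds*. Order it linearly so that
$$Z_1<Z_2<\cdots<s_1<s_2<\cdots.$$
Put $A_m=Z_1\cup\dots\cup Z_m$, and let $M_n$ consist of all cells together with $s_1,\dots,s_n$. The languages are $U$ and all sets $A_m$, $U\setminus A_m$, and $M_n$.

Consider a finite subfamily with no two disjoint members. Let $a$ be the largest index for which it contains $U\setminus A_a$, or $0$ if there is none. All its members contain $Z_{a+1}$. Thus (∗) holds, and the collection is generatable under replay at every noise level.

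Now suppose two generations achieve $d$, and put $n=d(U)$. The echo of $\{s_1,\dots,s_n\}$ in generation 1 eventually lies in $M_n$. It therefore contains an $n$-element set $Y$ inside some $A_m$. The seeds belong to $U\setminus A_m$, so $Y\subseteq P_1(U\setminus A_m)$. Applying Lemma 2.4 to $Y$ in generation 2, with $L=U$, shows that $A_m$ meets its complement. This is a contradiction.

The first generation was forced to produce a sample that looks like real data from a disjoint language. A characterization must therefore account for samples made of invalid strings.

An *enlargement* is a family $E=(E_H)_{H\in\mathcal C}$ of finite sets $E_H\subseteq U\setminus H$. We compare enlargements by inclusion in each coordinate. For enlargements $E,E'$, define
$$K_{E,E'}(S):=\bigcap_{H:\,S\subseteq H\cup E_H}(H\cup E'_H),$$
$$D_{E,E'}(L):=\sup\{|S|: S\subseteq L\cup E_L\text{ finite},\ |K_{E,E'}(S)|<\infty\}.$$
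Here $E$ describes the invalid strings that a generation inherits, and $E'$ describes those that it passes on.

**Theorem 3.2.** *Let $\mathcal C$ be any collection.*

1. *For $k\in\mathbb N$, it survives $k$ generations if and only if there are enlargements $\varnothing=E^0\subseteq E^1\subseteq\dots\subseteq E^k$ with $D_{E^{j-1},E^j}(L)<\infty$ for all $1\le j\le k$ and all $L$.*
2. *It survives forever if and only if some enlargement $E$ has $D_{E,E}(L)<\infty$ for all $L$. In this case, all generations can use one algorithm that depends only on the set of its inputs.*

For $k=1$, the first part is the characterization of Anonymous (2026). The second part implies that knowing the generation number, or the order of the inputs, does not help a collection survive forever.

*Proof of sufficiency.* For the first part, write $K_j=K_{E^{j-1},E^j}$. The algorithm $G_j$ outputs $x_1$ until $K_j(S_t)$ is infinite, at which point it saves $A=S_t$. From that round onward, it outputs the first string of
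$$K_j(A)\setminus(S_t\cup\{u_1,\dots,u_{q_t}\}).$$

Assume inductively that $P_{j-1}(L)\subseteq L\cup E^{j-1}_L$. Through the round in which $A$ is saved, the only output available for replay is $x_1$. Hence $A\subseteq L\cup E_L^{j-1}$, and so $K_j(A)\subseteq L\cup E^j_L$. This proves $P_j(L)\subseteq L\cup E^j_L$.

A sample has been saved whenever $q_t>D_{E^{j-1},E^j}(L)$. Choose $d(L)$ larger than these $k$ numbers and larger than the index of every string in $E^k_L$. Every output with $q_t\ge d(L)$ then lies in $L\setminus S_t$.

For the second part, write $K=K_{E,E}$. On input set $S$, output the first string of $K(S)\setminus(S\cup\{u_1,\dots,u_{|S|}\})$ if $K(S)$ is infinite. Otherwise output the first string of $S$. If $S\subseteq L\cup E_L$, the output also lies in $L\cup E_L$. Thus no run of any generation leaves this set. Any threshold exceeding $D_{E,E}(L)$ and all indices in $E_L$ suffices. ∎

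*Proof of necessity.* Suppose a lineage of length $k\le\infty$ achieves $d$. List as $(j_i,A_i)$, for $i\in\mathbb N$, all pairs of a generation and a finite sample to which Lemma 2.4 applies. Let $p_i$ be the corresponding echo.

Choose **pairwise disjoint** infinite sets
$$B_i\subseteq\{p_i(r):r\ge i\}.$$
To do so, visit every index $i$ infinitely often, each time giving $B_i$ an eligible string that has not yet been used. For each language $H$, define
$$H^0=H,\qquad H^j=H^{j-1}\cup\bigcup\{B_i: j_i=j,\ A_i\subseteq H^{j-1}\}.$$

Lemma 2.4 gives $H^j\subseteq P_j(H)$ by induction. It also shows that each added string outside $H$ belongs to
$$\{p_i(r): i\le r<d(H)\}. \tag{1}$$
This set is finite and does not depend on $j$. Thus $E^j_H:=H^j\setminus H$ defines an increasing sequence of enlargements.

If $S\subseteq L^{j-1}$ is finite and $|S|\ge d(L)$, then $(j,S)=(j_i,A_i)$ for some $i$. By construction, $B_i\subseteq K_{E^{j-1},E^j}(S)$. Therefore $D_{E^{j-1},E^j}(L)<d(L)$, which proves the first part.

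For $k=\infty$, put $E_H=\bigcup_jE^j_H$. This is finite by (1). Fix a finite $S\subseteq L\cup E_L$ with $|S|\ge d(L)$. By disjointness, $S$ meets only finitely many sets $B_i$. Choose $j$ larger than all the corresponding $j_i$. Then
$$S\cap(H\cup E_H)=S\cap H^{j-1}\qquad\text{for every }H.$$
Hence $S\subseteq L^{j-1}$, and $K_{E,E}(S)$ contains the infinite set $K_{E^{j-1},E^j}(S)$. This gives $D_{E,E}(L)<d(L)$. ∎

## 4 Survival and the Littlestone Dimension

We now identify collections for which one generation guarantees all later ones.

The *Littlestone dimension* is defined by $\operatorname{Ldim}(\varnothing)=-1$ and the following rules. Every nonempty family has dimension at least $0$. A family has dimension at least $r+1$ if, for some string $y$, its members containing $y$ and its members omitting $y$ both form families of dimension at least $r$. By induction, a family of finite dimension has a finite subfamily of the same dimension. The dimension equals the optimal number of mistakes in deterministic online prediction of membership (Littlestone, 1988).

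**Theorem 4.1.** *Let $\operatorname{Ldim}(\mathcal C)=\ell<\infty$ and $b\ge0$. Every profile achievable under replay at noise level $b+\ell+1$ is achieved by an infinite lineage at noise level $b$. The lineage repeats one algorithm and satisfies*
$$\Big|\bigcup_jP_j(L)\setminus L\Big|\le\ell+1\qquad\text{for every }L\in\mathcal C.$$
*Consequently, for each $b\ge1$, the collection survives forever at noise level $b$ if and only if it is generatable under replay at noise level $1$.*

Example 3.1 shows why tolerating noise is insufficient by itself. There, the number of inherited invalid strings has no bound common to all targets. We obtain such a bound by choosing the outputs for all possible samples together.

### 4.1 Bounding the Invalid Outputs

In the next lemma, $\mathcal A_i$ represents the targets consistent with the $i$th sample, and $X_i$ represents the permitted outputs. The samples need not occur in a common run.

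**Lemma 4.2.** *Let $\operatorname{Ldim}(\mathcal C)=\ell<\infty$. For $i\in\mathbb N$, let $\mathcal A_i\subseteq\mathcal C$ and $X_i\subseteq U$. Suppose $X_i\cap\bigcap\mathcal F$ is infinite for every finite $\mathcal F\subseteq\mathcal A_i$. Then there are distinct strings $y_i\in X_i$ such that every $H\in\mathcal C$ satisfies*
$$|\{i: H\in\mathcal A_i,\ y_i\notin H\}|\le\ell .$$

*Proof.* We choose the strings in order. For a finite set $J$ of indices already treated, let
$$\mathcal V_J=\{H\in\mathcal C: H\in\mathcal A_j\text{ and }y_j\notin H\text{ for all }j\in J\}.$$

At step $i$, consider each $J\subseteq\{1,\dots,i-1\}$ for which $\mathcal V_J\cap\mathcal A_i$ is nonempty. Choose a finite subfamily $\mathcal F_J\subseteq\mathcal V_J\cap\mathcal A_i$ of the same dimension. Together these subfamilies contain finitely many members of $\mathcal A_i$. We may therefore choose a new string $y_i\in X_i$ belonging to all of those members.

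For each such $J$, the members of $\mathcal V_J\cap\mathcal A_i$ containing $y_i$ have full dimension, because they include $\mathcal F_J$. The members omitting $y_i$ must then have smaller dimension. They form exactly $\mathcal V_{J\cup\{i\}}$, so
$$\operatorname{Ldim}(\mathcal V_{J\cup\{i\}})<\operatorname{Ldim}(\mathcal V_J).$$

Adding the indices of a set $J$ in increasing order shows that a nonempty $\mathcal V_J$ has dimension at most $\ell-|J|$. Hence $\mathcal V_J$ is empty whenever $|J|>\ell$. ∎

**Lemma 4.3.** *Let $\operatorname{Ldim}(\mathcal C)=\ell<\infty$, and let $d$ be achievable under replay at noise level $c$. There is an enlargement $E$ with $|E_H|\le\ell$ for all $H$, and there is a set $B_S$ for each $c$-ready $S$, such that:*

1. *$B_S\subseteq I_{c,|S|}(S)\setminus S$;*
2. *$B_S\cap I_{c,m}(S)$ is infinite for every $m$;*
3. *$B_S\subseteq H\cup E_H$ whenever $|S\setminus H|\le c$.*

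*Proof.* List the $c$-ready sets as $A_1,A_2,\dots$, with each appearing infinitely often. Put
$$\mathcal A_i=\{H:|A_i\setminus H|\le c\},\qquad X_i=I_{c,|A_i|+i}(A_i)\setminus A_i.$$
For finite $\mathcal F\subseteq\mathcal A_i$, the set $X_i\cap\bigcap\mathcal F$ contains $I_{c,m}(A_i)\setminus A_i$ for all large $m$. It is infinite by Fact 2.2. Take the strings $y_i$ from Lemma 4.2, and define
$$B_S=\{y_i:A_i=S\},\qquad E_H=\{y_i:H\in\mathcal A_i,\ y_i\notin H\}.$$
The size bound and the first and third properties are immediate. The second holds because $y_i\in I_{c,m}(A_i)$ whenever $i\ge m$. ∎

We also need to pass from one noisy string to several. Anonymous (2026) does this for countable collections. The block argument of Li & Zhang (2026, Lemma 3.2) removes that restriction.

**Lemma 4.4.** *A collection generatable under replay at noise level $1$ is generatable under replay at every noise level.*

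*Proof.* Suppose $d$ is achievable at level $c\ge1$. We verify Fact 2.2 at level $c+1$ for $d'=d^2+c+1$. The notation $I_{c,m}$ continues to refer to $d$.

Let $|S\setminus L|\le c+1$ and $|S|\ge d'(L)$. Put $n=d(L)$. It suffices to treat $m\ge n$, since decreasing $m$ enlarges the intersection. Choose disjoint $n$-element sets $A_1,\dots,A_n\subseteq S\cap L$. Each is $c$-ready for $d$, so we can choose distinct strings $y_i\in I_{c,m}(A_i)\subseteq L$. The set $Y=\{y_1,\dots,y_n\}$ is also $c$-ready for $d$.

Suppose $|S\setminus H|\le c+1$ and $d'(H)\le m$. At most one block has $|A_i\setminus H|>c$, and $y_i\in H$ for every other block. Thus $|Y\setminus H|\le1\le c$. Every such $H$ therefore contains the infinite set $I_{c,m}(Y)$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.3 with $c=b+\ell+1$. The algorithm outputs the first string of $B_{S_t}$ if $S_t$ is $c$-ready, and outputs $u_1$ otherwise.

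Fix a target $L$. We show that every output lies in $L\cup E_L\cup\{u_1\}$, by induction on the generation and then on the round. By the induction hypothesis, all inputs so far lie in this set, apart from at most $b$ noisy strings. Hence $|S_t\setminus L|\le c$. The third property of Lemma 4.3 completes the induction and gives the bound on the pools.

If $q_t\ge d(L)$, then $L$ witnesses that $S_t$ is $c$-ready. The first property gives
$$o_t\in I_{c,q_t}(S_t)\setminus S_t\subseteq L\setminus S_t.$$

For the final assertion, sufficiency now follows from Lemma 4.4. Necessity follows by considering the first generation. ∎

For a countable collection of finite Littlestone dimension, Fact 2.3 makes the criterion explicit. Survival forever at a positive noise level $b$ is equivalent to finiteness of every $\kappa_1(L)$. Any chosen target can then be given a threshold of at most $(b+\ell+1)\kappa_1(L)+1$ in all generations.

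In the original replay model, the number of invalid strings can be bounded without any noise assumption and without raising any threshold.

**Corollary 4.5.** *If $\operatorname{Ldim}(\mathcal C)=\ell<\infty$, every profile achievable under replay is achieved by an algorithm with $|P_1(L)\setminus L|\le\ell$ for all $L$. For each $\ell$, this bound is best possible.*

*Proof.* Apply Lemma 4.3 with $c=0$. Output $x_1$ until $S_t$ is $0$-ready, and then save $A=S_t$. We have $A\subseteq L$, and $A$ is saved by the time $q_t\ge d(L)$. From then on, output a string of $(B_A\cap I_{0,q_t}(A))\setminus S_t$. It always lies in $L\cup E_L$, and it lies in $L$ once $q_t\ge d(L)$.

For tightness, take the complements of all $\ell$-element sets. This collection has Littlestone dimension $\ell$ and is generatable under replay by Fact 2.3. Given a successful algorithm, choose a sample to which Lemma 2.4 applies and take $\ell$ strings of its echo. Their complement $H$ contains the sample, so all $\ell$ strings lie in $P_1(H)\setminus H$. ∎

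### 4.2 Necessity of the Assumptions

A particular collection can have infinite Littlestone dimension and still survive forever, for example because all its languages share an infinite set. The converse to Theorem 4.1 therefore concerns finite membership patterns.

Say that a collection $\mathcal D$, possibly over another universe, is *modelled on* $\mathcal C$ if the following holds. For each finite set $X$ of its strings, there is a map $\varphi:X\to U$ such that every trace $H\cap X$, with $H\in\mathcal D$, equals $\varphi^{-1}(L)$ or $\varphi^{-1}(U\setminus L)$ for some $L\in\mathcal C$.

**Theorem 4.6.** *The following are equivalent.*

1. *$\mathcal C$ has finite Littlestone dimension.*
2. *Every collection modelled on $\mathcal C$ that is generatable under replay at noise level $1$ survives forever.*
3. *Every countable such collection survives two generations.*

*Proof.* Suppose $\operatorname{Ldim}(\mathcal C)=\ell<\infty$. The members of $\mathcal C$ and their complements can be predicted with at most $2\ell+1$ mistakes: use an optimal predictor for $\mathcal C$ until it makes $\ell+1$ mistakes, and then switch to one for the complements. A lower bound on the dimension is witnessed by finitely many strings, and $\varphi$ transfers the witness to this family. Thus every collection modelled on $\mathcal C$ has dimension at most $2\ell+1$. Theorem 4.1 gives the second condition, which implies the third.

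Now suppose $\operatorname{Ldim}(\mathcal C)=\infty$. By a theorem of Shelah (see Alon et al., 2019, Theorem 3), for every $r$ there are strings $z_0,\dots,z_r$ and languages $L_0,\dots,L_r\in\mathcal C$ such that $z_i\in L_h$ exactly when $i\le h$.

Every language in Example 3.1 is an initial or final segment of a linear order. Given $r$ strings of that example, map the $i$th smallest to $z_i$. This shows that the example is modelled on $\mathcal C$, so the third condition fails. ∎

We next show that the noise assumption in Theorem 4.1 is needed even when the lineage itself receives no noise.

**Proposition 4.7.** *Some countable collection of Littlestone dimension at most $4$ survives one generation but not two.*

*Proof.* The universe is a disjoint union of blocks $W_n$, for $n\in\mathbb N$. Block $W_n$ is divided into columns $C_{n,1},\dots,C_{n,n}$. Column $C_{n,i}$ consists of $n$ seeds and disjoint infinite cells $Z_{n,i,a}$, for $a\in\mathbb N$. The languages are $U$, the columns, and the sets
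$$H^-_{n,i,a}=W_n\setminus Z_{n,i,a},\qquad H^+_{n,i,a}=(W_n\setminus C_{n,i})\cup Z_{n,i,a}.$$

A language meeting a cell contains that cell. A language containing a seed contains all but at most one cell of the seed's column. Every finite subfamily therefore has empty or infinite intersection, and the collection survives one generation.

Suppose two generations achieve $d$, and put $n=d(U)$. The echo of the seeds of $C_{n,i}$ in generation 1 eventually lies in that column. It thus contains a string $y_i$ in some cell $Z_{n,i,a_i}$. Let $Y=\{y_1,\dots,y_n\}$.

The language $H^+_{n,i,a_i}$ contains $Y$. The language $H^-_{n,i,a_i}$ contains $Y\setminus\{y_i\}$ and the seeds of column $i$, so its first pool contains $Y$. These two languages have no common string in column $i$. Taken over all $i$, the $2n$ languages have empty intersection, contradicting Lemma 2.4 in generation 2.

To bound the dimension, we describe an online predictor. It predicts the empty set until its first mistake reveals a target string $x\in W_n$, and then predicts $W_n$. A second mistake either identifies the target as $U$ or reveals an omitted string $x'\in C_{n,i}$. In the latter case it predicts $W_n\setminus C_{n,i}$.

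If the third mistake reveals another omitted string, the target is the column containing $x$. Otherwise it reveals a target string $x''\in C_{n,i}$. The target is then the language $H^-$ determined by the cell of $x'$, or the language $H^+$ determined by the cell of $x''$. One further mistake decides between them. ∎

## 5 Countable Collections

For one generation, Fact 2.3 describes countable collections by a single explicit parameter. We show that later generations can have arbitrary thresholds and admit no comparable description.

### 5.1 Optimal Thresholds across Generations

Let $\tau_k(L)$ be the least value of $d(L)$ among profiles achieved by lineages of length $k$, or $\infty$ if there is no such profile. This quantity is nondecreasing in $k$.

**Theorem 5.1.** *Let $g:\mathbb N\to\mathbb N\cup\{\infty\}$ be nondecreasing with $g(1)=1$. There is a countable collection containing $U$ such that $\tau_k(U)=g(k)$ for every $k\in\mathbb N$. It has VC dimension at most $3$ and is generatable under replay at every noise level.*

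The construction uses towers of different heights. If the first generation must respond to the seeds at the bottom of a tower, each generation is forced to climb at least one level. Eventually no level remains. A tower can be avoided only by waiting for more examples than it has seeds.

*Proof.* The universe is a disjoint union of towers $T_h$, for $h\in\mathbb N$. Tower $T_h$ has a seed $s_{h,a}$ at *level* $0$ and *position* $a$ for each positive integer $a<g(h+1)$. It also has an infinite cell $Z_{h,j,a}$ at level $j$ and position $a$, for each $1\le j\le h$ and $a\in\mathbb N$. Besides $U$, the languages are the following, for $m\in\mathbb N$ and $1\le j\le h$.

- $R_{h,m}$ contains the seeds of $T_h$ at positions at most $m$, and its cells at positions greater than $m$.
- $Q_{h,j,m}$ contains the cells of $T_h$ at level $j$ and positions at most $m$, and all its cells at levels greater than $j$.

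Thus $R_{h,m}\cap Q_{h,j,m}$ contains only strings at levels greater than $j$.

**Noise and VC dimension.** Consider a finite subfamily with no two disjoint members. Apart from $U$, its languages lie in a single tower $T_h$. Let $a$ be the largest index for which it contains $R_{h,a}$, or $0$ if there is none. Any member $Q_{h,h,m}$ has $m>a$, so all members contain $Z_{h,h,a+1}$. This proves (∗).

Four strings meeting two towers cannot be shattered, since only $U$ meets two towers. Now fix four strings in one tower. The languages $Q_{h,j,m}$, together with $\varnothing$ and $U$, form a chain and give at most five traces. As $m$ increases, each string changes its membership in $R_{h,m}$ at most once, giving at most five more traces. Since $10<16$, the VC dimension is at most $3$.

**Lower bound.** The case $k=1$ is immediate. Suppose a lineage of length $k\ge2$ achieves $d$ with $n=d(U)<g(k)$. Put $h=k-1$. For $r=1,\dots,k$, we construct an infinite set $B_r\subseteq T_h$, all of whose strings have level at least $r$, such that
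$$B_r\subseteq P_r(R_{h,m})\qquad\text{for all }m\ge n.$$

The seeds $s_{h,1},\dots,s_{h,n}$ exist and belong to all these languages. Their echo in generation 1 eventually lies in $R_{h,n}$, so it contains only finitely many seeds. Removing these gives $B_1$.

Given $B_r$ with $r<k$, choose an $n$-element set $Y\subseteq B_r$. Let $j\ge r$ be its lowest level, and let $m_0\ge n$ bound its positions. Then $Y\subseteq Q_{h,j,m_0}$. The echo of $Y$ in generation $r+1$ lies in $P_{r+1}(R_{h,m})$ for all $m\ge n$. It eventually lies in $R_{h,m_0}\cap Q_{h,j,m_0}$, and hence above level $j$. A tail of this echo gives $B_{r+1}$.

The tower has no level $k$, so the existence of $B_k$ is a contradiction.

**Upper bound.** Suppose $g(k)<\infty$. All $k$ generations apply the first of the following rules that is applicable.

1. If $S_t$ meets two towers, output any unseen string.
2. If $S_t$ consists of seeds of a tower $T_h$ with $h<k$, output $x_1$.
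3. Otherwise $S_t\subseteq T_h$ for some $h$. Let $x=x_1$ if $h\ge k$, and let $x$ be the first input that is not a seed if $h<k$. Write $j$ and $a$ for its level and position. Output an unseen string of $Z_{h,j+1,a+q_t}$ if $j<h$, and of $Z_{h,h,a}$ if $j=h$.

Set $d(R_{h,m})=\max\{g(k),m\}$, and give every other language threshold $g(k)$. A tower with $h<k$ has fewer than $g(k)$ seeds. Rule 2 is therefore never used once $q_t\ge g(k)$, and all outputs from then on are unseen. This settles the target $U$.

In rule 3, if $x$ is not a seed, every language containing $x$ also contains the output. By induction, all inputs and outputs stay inside the target when it is any $Q_{h,j,m}$, or $R_{h,m}$ with $h<k$.

It remains to consider $R=R_{h,m}$ with $h\ge k$. We show by induction on $r\le k$ that $P_r(R)\setminus R$ lies in levels $1,\dots,r$ of $T_h$. A run of generation $r$ stays in $T_h$ and always uses rule 3 with $x=x_1$. If $x_1$ lies in a cell of $R$, all outputs belong to $R$. Otherwise $x_1$ has level $j\le r-1<h$. Each output then has level $j+1\le r$ and position greater than $q_t$. This completes the induction, and it shows that the output belongs to $R$ once $q_t\ge m$. ∎

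**Corollary 5.2.** *For every $k$, some countable collection survives $k$ generations but not $k+1$. Some countable collection survives every finite number of generations but does not survive forever.*

*Proof.* For the first statement, let $g$ equal $1$ up to $k$ and $\infty$ afterward. For the second, take $g(k)=k$. ∎

The second statement remains true if each generation may have its own profile. Indeed, the lower bound needs $d(U)<g(k)$ only in the first generation, since the later samples $Y$ can be taken as large as desired.

### 5.2 No Borel Criterion

Code a countably infinite collection by a sequence of distinct infinite subsets of $U$, viewed as a point of $\{0,1\}^{\mathbb N\times U}$. The criterion in Fact 2.3 quantifies only over finite objects, so it defines a Borel set of codes. The next theorem rules out every criterion of this kind for two or more generations.

**Theorem 5.3.** *For each $k\in\{2,3,\dots\}\cup\{\infty\}$, the set of codes of collections surviving $k$ generations is complete analytic. In particular, it is not Borel.*

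*Proof.* By Theorem 3.2, survival asserts that there exist countably many finite sets satisfying a Borel condition. It is therefore analytic.

For hardness, we use the fact that the trees on $\mathbb N$ with an infinite branch form a complete analytic set (Kechris, 1995, Theorem 27.1). Enumerate all finite sequences as $v_1,v_2,\dots$. Given a tree $\mathcal T$, call distinct indices $a,a'$ *linked* if $v_a,v_{a'}\in\mathcal T$ and one extends the other. The tree has an infinite branch exactly when there is an infinite pairwise linked set.

Use the cells $Z_a$ and seeds $s_a$ of Example 3.1. The collection $\mathcal C_{\mathcal T}$ consists of $U$ and the languages
$$R_m=\{s_1,\dots,s_m\}\cup\bigcup_{a>m}Z_a,\qquad Q_J=\bigcup_{a\in J}Z_a,$$
where $m\in\mathbb N$ and $J$ ranges over nonempty finite sets with no linked pair. Listing these languages in a fixed order gives a code that depends continuously on $\mathcal T$.

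Suppose there is an infinite pairwise linked set. Choose one string from each of its cells, and call the resulting set $W$. Let $E_{R_m}=W\setminus R_m$, which is finite, and leave the other languages unchanged.

Consider a finite $S$ with $|S|\ge2$. If no $Q_J$ contains $S$, then $K_{E,E}(S)\supseteq W$. If some $Q_J$ contains $S$, then $|S\cap W|\le1$, so $S$ contains a string $x\in Z_a\setminus W$ for some $a$. Every enlarged language containing $x$ contains $Z_a$. In both cases $K_{E,E}(S)$ is infinite, and the collection survives forever.

Now suppose there is no infinite pairwise linked set, and that two generations achieve $d$. Put $n=d(U)$. For each $m\ge n$, the echo of $\{s_1,\dots,s_n\}$ in generation 1 eventually lies in $R_m$. It therefore meets infinitely many cells. By Ramsey's theorem, their indices include an $n$-element set $J$ with no linked pair.

Take one string of the echo from each of these $n$ cells. This sample lies in $Q_J$ and in $P_1(R_m)$ for all $m\ge n$. For large $m$, the languages $Q_J$ and $R_m$ are disjoint, contradicting Lemma 2.4. ∎

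## A Accumulating Data

A successor lacks two things that its predecessor had: the original data, and the knowledge of which strings came first. We show that restoring the data alone is enough. This parallels the distinction between replacing and accumulating data studied by Gerstgrasser et al. (2024).

Here a *training rule* $\Gamma$ maps a nonempty finite training set to a set of outputs. It receives no ordering, provenance, or generation number. An *accumulating sequence* for $L$ is a chain of nonempty finite sets $X_1\subseteq X_2\subseteq\cdots$ with
$$X_j\subseteq L\cup\Gamma(X_1)\cup\dots\cup\Gamma(X_{j-1}).$$

**Proposition A.1.** *Let $d$ be achievable under replay. There is a training rule $\Gamma$ such that, in every accumulating sequence for every $L\in\mathcal C$, the set $\Gamma(X_j)$ is an infinite subset of $L\setminus X_j$ whenever $|X_j|\ge d(L)$.*

*Proof.* Define the *height* of a finite set to be the largest index of its strings in the enumeration of $U$. If $X$ has no $0$-ready subset, put $\Gamma(X)=X$. Otherwise choose a $0$-ready subset $A(X)$ of least height. Let $\Gamma(X)$ consist of the strings in $I_{0,|X|}(A(X))$ whose indices exceed the height of $X$. This set avoids $X$ and is infinite by Fact 2.2.

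Suppose $|X_j|\ge d(L)$. It suffices to show that $A(X_j)$ exists and lies in $L$, because then $I_{0,|X_j|}(A(X_j))\subseteq L$. This is clear if $X_j\subseteq L$.

Otherwise, take any $y\in X_j\setminus L$, and let $i<j$ be least with $y\in\Gamma(X_i)$. By minimality, $y\notin X_i$. Hence $A(X_i)$ exists, and the index of $y$ exceeds its height. Since $A(X_i)\subseteq X_j$, the set $A(X_j)$ exists and has no greater height. It therefore omits $y$. As $y$ was arbitrary, $A(X_j)\subseteq L$. ∎
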